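# Limits on the Efficiency of Selfish Caching under Homogeneous Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Yeh, and Huang state that selfish caching achieves a fraction $1/(1+\alpha)$ of the optimal caching gain when requests are homogeneous, paths overlap and have at most $\alpha$ hops, and there is no mixed request loop. We study how far this guarantee can be improved, assuming homogeneous requests and overlapping paths throughout. With two servers it fails: on $n$ nodes the price of anarchy (PoA) can be at most $8/n$, even for $\alpha=2$. In a single-server hierarchy it is far from tight: for equal-sized items, equal capacities, and $\alpha\ge2$, the worst PoA is exactly $1/(1+(\alpha-1)\alpha^{-\alpha/(\alpha-1)})$, which exceeds $1/2$. For hierarchies with equal-sized items and arbitrary capacities, we then characterize the extra capacity that compensates for selfishness. If an explicit condition holds, every equilibrium with the enlarged caches serves every node at least as well as any placement in the original caches. If it fails, the worst-case ratio of routing costs is unbounded. The necessary and sufficient enlargement factor is asymptotic to $\sqrt{2\alpha}$ for equal capacities and to $\alpha/\ln\alpha$ for arbitrary capacities.

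**Index Terms:** Selfish caching, cache hierarchies, price of anarchy, resource augmentation.

## I. Introduction

A cache serves both its owner and the nodes whose requests pass through it. An owner who minimizes only its own routing cost ignores the second effect, so an equilibrium can use storage poorly.

Ma, Yeh, and Huang [1] model this as a game with fixed request forwarding paths. They show that equilibria can be arbitrarily inefficient when nodes have different demands. Their positive efficiency result concerns nodes with the same demand. Under two further conditions on the paths, it asserts that $\mathrm{PoA}\ge1/(1+\alpha)$, where $\alpha$ is the largest number of hops on a path. Their simulations also suggest that larger caches reduce the loss.

This raises two questions. *Does path length really govern the efficiency of equilibria?* *How much extra storage removes the loss entirely?* With several servers, the answer to the first is no, and the storage may have to grow with the size of the network. When all paths form a tree rooted at one server, which we call a *hierarchy*, we obtain exact answers in terms of $\alpha$.

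All our results assume homogeneous requests and overlapping paths. The first three assume equal-sized items.

- *Several Servers.* The worst PoA on $n$ nodes is $\Theta(1/n)$, even with two servers, unit edge costs, unit capacities, and shortest paths of at most two hops (Theorem 1). This disproves Theorems 4 and 6 of [1].
- *Exact Price of Anarchy.* In hierarchies of depth $\alpha\ge2$ with equal capacities, the worst PoA is $1/(1+(\alpha-1)\alpha^{-\alpha/(\alpha-1)})$ (Theorem 2). With arbitrary capacities it remains above $1/2$ (Corollary 2).
- *Exact Capacity Criterion.* We characterize when selfish caches in a hierarchy are guaranteed to match optimally managed caches of other sizes (Theorems 3 and 4). The worst-case ratio of routing costs is either at most one or infinite.
- *Approximate Equilibria.* In hierarchies with unequal-sized items, the worst PoA of $\beta$-approximate equilibria has reciprocal $(\beta-1)\alpha+O(\beta)$ (Theorem 5).

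Table I gives sample values.

**Table I. Hierarchies of depth $\alpha$ with equal-sized items**

| $\alpha$ | 2 | 3 | 4 | 10 | large |
|---|---|---|---|---|---|
| PoA bound stated in [1] | 0.333 | 0.250 | 0.200 | 0.091 | $\to0$ |
| Worst PoA, equal capacities | 0.800 | 0.722 | 0.679 | 0.589 | $\to1/2$ |
| Least integer enlargement factor, equal capacities | 2 | 2 | 3 | 4 | $\sim\sqrt{2\alpha}$ |
| Least enlargement factor, arbitrary capacities | 1.618 | 2.148 | 2.630 | 5.064 | $\sim\alpha/\ln\alpha$ |

Section II discusses earlier work and Section III gives the model. Sections IV, V, and VI treat the PoA, extra capacity, and unequal-sized items. Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

**Selfish Caching.** The caching gain objective comes from Ioannidis and Yeh [2]. Caching games with other access models appear in [3]–[5]. The analysis in [1] extends Vetta's valid utility games [6]. We know of no later correction or improvement of its PoA bounds.

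**Greedy Allocation.** Along one path of a hierarchy, an equilibrium is a run of the locally greedy algorithm of Fisher, Nemhauser, and Wolsey [7]. A guarantee of $1/2$ follows from their analysis, and we reuse that argument in Theorem 5.

With unit capacities, the process is also greedy online matching with decomposable weights. Charikar, Henzinger, and Nguyen [8, Theorem 1] give a geometric instance on which greedy approaches $1/2$. The example in Theorem 2 is their instance, with its parameter optimized and placed in a tree. What is new in that theorem is the matching guarantee at every finite depth.

**Resource Augmentation.** Comparison with an optimum that has fewer resources goes back to Sleator and Tarjan [9]. Roughgarden and Tardos [10] use such a comparison for selfish routing. Li et al. [11] show that a capacity blowup linear in the depth gives a constant competitive ratio for online cooperative caching in hierarchies. Their obstacle is unknown future demand, whereas ours is selfishness under known demand. The constant in Corollary 2 is the generalized golden ratio that Aland et al. [12] found in weighted congestion games.

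## III. System Model

### A. The Game

There is a set $V$ of $n$ nodes and a finite set of items. Each item is stored permanently at its designated servers. Node $v$ has an integer capacity $c_v\ge0$ and caches a set $Z_v$ of at most $c_v$ items. We write $Z=(Z_v)_{v\in V}$.

A request of $v$ for item $i$ follows a fixed simple path $p^{(v,i)}$ to a server of $i$ and stops at the first copy. The item returns along the same edges, each of which has a nonnegative cost. We always assume two properties from [1].

- *Homogeneous requests:* every node requests item $i$ at the same rate $\lambda_i>0$.
- *Path overlap:* if $u$ lies on $p^{(v,i)}$, then the part of this path starting at $u$ is $p^{(u,i)}$.

Let $h_v(Z)$ be the rate-weighted routing cost of the requests of $v$. Its payoff is the caching gain $g_v(Z)=h_v(\emptyset)-h_v(Z)$. Put $G=\sum_vg_v$ and $H=\sum_vh_v$.

In a pure strategy Nash equilibrium (PSNE), no node can increase its gain by changing its own cache. The PoA is the smallest value of $G$ at a PSNE divided by the largest feasible value of $G$, which we take to be positive. A *mixed request loop* is a directed cycle on at least three nodes, each of whose edges is used by a request. The largest number of edges on a request path is $\alpha$.

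### B. Hierarchies

**Definition 1.** A *hierarchy* is a game in which one node serves all items and each node uses the same path for all items.

This is the cloud property of [1]. By path overlap, the paths form a tree of depth $\alpha$ rooted at the server. The cache of the root plays no role.

The *chain* of a node $v$ is its path $u_0,u_1,\dots,u_m=v$, listed from the root. We call $j$ the level of $u_j$. Let $t_j$ be the cost of delivery from the root to $u_j$, so that $0=t_0\le t_1\le\dots\le t_m$. For a profile $Z$, define
$$T_i=\{j\ge1:i\in Z_{u_j}\},\qquad \mathrm{pre}_i(j)=\max\{s\in T_i\cup\{0\}:s<j\}.$$
The marginal value of item $i$ at level $j$ is
$$q_{ij}=\lambda_i\,(t_j-t_{\mathrm{pre}_i(j)}).$$
The gain of $v$ from item $i$ is $a_i=\lambda_it_{\mathrm{pre}_i(m+1)}$. Because requests are homogeneous,
$$g_v(Z)=\sum_ia_i,\qquad g_{u_j}(Z)=g_{u_{j-1}}(Z)+\sum_{i\in Z_{u_j}}q_{ij}.\tag{1}$$
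A best response therefore consists of items of largest marginal value. A PSNE is obtained by letting nodes choose in order of level.

Our examples use *brooms*. A broom is a path $u_0,\dots,u_{m-1}$ with $N$ identical leaves attached to $u_{m-1}$. As $N$ grows, the leaves dominate $G$ and $H$.

## IV. Price of Anarchy

### A. Examples with Several Servers

We allow the selfish nodes capacity $k$, so that the examples also address extra storage. The PoA corresponds to $k=1$.

**Theorem 1.** *For all integers $k\ge1$ and $r\ge2$, there are networks with unit edge costs, shortest-path routing, and no mixed request loop that satisfy (a) and (b), respectively. Here $Z$ is any PSNE with capacity $k$ at every node, and $Z^*$ is optimal with capacity $1$ at every node.*

*(a) There are two servers, $n=2r+2$, $\alpha=2$, and $G(Z)/G(Z^*)\le8k/n$.*

*(b) The network is a tree, $n=3r+1$, $\alpha=4$, and $G(Z)/G(Z^*)\le14kn/r^2$.*

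*Both networks have a PSNE. Conversely, every game of Section III-A that has a PSNE satisfies $\mathrm{PoA}\ge1/(n-1)$.*

*Proof.* (a) Take adjacent servers $P$ and $Q$, together with $r$ relays and $r$ clients. Each relay is adjacent to $P$ and $Q$. Each client is adjacent to $P$ and to every relay.

Server $P$ stores $k$ items of rate $2$, and $Q$ stores $r$ items of rate $1$. A client requests the $j$th item of $Q$ through relay $j$. Every other request goes directly to its server. These are shortest paths and satisfy path overlap. The only directed cycle used by requests has the two nodes $P$ and $Q$, so there is no mixed request loop.

Caching the $k$ items of $P$ is strictly dominant for each relay. Once the relays do so, no node benefits from another node's cache, and arbitrary best responses of the remaining nodes complete a PSNE. Each cached item gives its holder at most $2$, so $G(Z)\le2kn$.

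With unit capacities, let relay $j$ cache the $j$th item of $Q$, and let each client cache an item of $P$. Each client gains $r+2$ and each relay gains $1$. Thus $G(Z^*)\ge r^2+3r\ge n^2/4$.

(b) Attach $r$ clients and $r$ relays to a center $P$, and attach a server $Q_j$ to relay $j$. Server $P$ stores $k$ items of rate $4$, and each $Q_j$ stores one item of rate $1$.

For a relay, each item of $P$ has marginal value $4$ and every other item has marginal value at most $3$. So every relay caches the items of $P$. A PSNE is completed by letting $P$ respond, followed by the leaves.

In any PSNE, a node gains at most $8k$ from the items of $P$. From the other items it gains at most $4k$ through its own cache and $2k$ through the cache of $P$. Hence $G(Z)\le14kn$. Placing the item of $Q_j$ at relay $j$ gives every client gain $r$, so $G(Z^*)\ge r^2$.

For the converse, let $Z$ be a PSNE and $Z^*$ any profile for the same capacities. Let $d_i(u)$ be the delivery cost along the whole of $p^{(u,i)}$. Node $u$ could switch to $Z_u^*$, so $g_u(Z)\ge\sum_{i\in Z_u^*}\lambda_id_i(u)$. By path overlap, a copy of $i$ at $u$ saves at most $\lambda_id_i(u)$ for each node, and it saves nothing for a server of $i$. Summing over the copies in $Z^*$ gives $G(Z^*)\le(n-1)G(Z)$. ∎

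For $k=1$ and $n\ge26$, example (a) has PoA below $1/3=1/(1+\alpha)$. It satisfies the hypotheses of Theorems 4 and 6 of [1], each of which implies a PoA of at least $1/3$. The error is in step (c) of Appendix C of [1], where the number of nodes whose paths pass through a cache is bounded by $\alpha$. Many short paths can share one cache.

### B. The Exact Bound for Hierarchies

In a hierarchy, any copy that benefits a node also lies on the paths of its descendants. The next lemma uses this to assign a price to a cache slot at each level.

Fix a PSNE and a chain. Levels $j\ge1$ with $t_j=0$ form an initial segment and contribute no gain in any profile. When proving guarantees we discard them, so that $t_1>0$. If no level remains, the guarantees are trivial.

Let $\tau_j$ be the largest $q_{ij}$ among the items not cached at $u_j$, or $0$ if there is no such item. Define
$$e_j=\min_{j\le l\le m}\frac{\tau_l}{t_l},\qquad \sigma_j=e_jt_j,\qquad \sigma_0=0.$$
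Both $e_j$ and $\sigma_j$ are nonnegative and nondecreasing in $j$.

**Lemma 1.** *If $\sigma_s>0$, then the cache of $u_s$ is full. Moreover, every item $i$ satisfies*
$$\sigma_s\le\lambda_i(t_s-t_{\mathrm{pre}_i(s)})\qquad(s\in T_i),\tag{2}$$
$$\lambda_it_j-\sigma_j\le a_i-\sum_{s\in T_i,\ s\ge j}\sigma_s\qquad(0\le j\le m).\tag{3}$$

*Proof.* See Appendix A. ∎

For $\alpha\ge2$, put
$$\delta_\alpha=\max_{0\le x\le1}(x-x^\alpha)=(\alpha-1)\,\alpha^{-\alpha/(\alpha-1)}.$$

**Theorem 2.** *Consider a hierarchy of depth $\alpha\ge2$ whose capacities are equal or, more generally, do not decrease away from the root. Every PSNE $Z$, feasible profile $Z^*$, and node $v$ satisfy*
$$g_v(Z^*)\le(1+\delta_\alpha)\,g_v(Z).$$
*The infimum of the PoA over these games is $1/(1+\delta_\alpha)$, even when all capacities are one.*

*Proof.* See Appendix B. ∎

The guarantee holds for each node separately, even against the placement that this node would most prefer.

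## V. Extra Cache Capacity

We now give the selfish nodes of a hierarchy capacities $b_u$ and compare them with a planner who has capacities $c_u$.

### A. A Necessary and Sufficient Condition

Along a chain, write $b_j=b_{u_j}$ and $c_j=c_{u_j}$. Put $C_j=c_j+\dots+c_m$ and $C_{m+1}=0$, and write $y^+=\max\{y,0\}$.

**Definition 2.** The sequence $(b_1,\dots,b_m)$ *covers* $(c_1,\dots,c_m)$ if
$$\sum_{j=l}^m(b_j-C_{j+1})^+\ge C_l\qquad\text{for all }1\le l\le m.$$

Intuitively, the node at level $j$ may spend up to $C_{j+1}$ slots on items that the planner stores closer to $v$. Only its remaining slots can be relied on.

**Theorem 3.** *In a hierarchy, let $Z$ be a PSNE for capacities $b$, and let $Z^*$ be feasible for capacities $c$. If $b$ covers $c$ on the chain of $v$, then $h_v(Z)\le h_v(Z^*)$. More generally, if $\theta\ge0$ and*
$$\sum_{j=l}^m\big[\theta b_j+(b_j-C_{j+1})^+\big]\ge C_l\qquad\text{for all }1\le l\le m,\tag{4}$$
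*then $g_v(Z^*)\le(1+\theta)g_v(Z)$.*

*Proof.* See Appendix C. ∎

If the covering condition fails by even one slot, no multiplicative guarantee on routing cost remains.

**Theorem 4.** *Suppose that $(b_1,\dots,b_m)$ does not cover $(c_1,\dots,c_m)$. For every $R\ge1$ there is a hierarchy of depth $m$, with capacities $b_j$ and $c_j$ at every node of level $j$, and a profile $Z^*$ feasible for $c$, such that every PSNE $Z$ for $b$ satisfies*
$$H(Z)>R\cdot H(Z^*).$$
*In particular, $G(Z)<G(Z^*)$.*

*Proof.* See Appendix D. ∎

The edge costs, request rates, and number of leaves in this construction depend on $R$.

### B. The Required Enlargement Factor

**Corollary 1.** *Let $c,k\ge1$ be integers. In hierarchies of depth $\alpha$, give every node capacity $c$ under the planner and $kc$ at equilibrium. If $\alpha\le k(k+1)/2$, then every PSNE has routing cost at most the planner's optimum. Otherwise the ratio of these costs is unbounded.*

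*Proof.* For a suffix of $L$ levels, the covering condition is $\sum_{r=0}^{L-1}(k-r)^+\ge L$. It holds for $L\le k$. For $L\ge k$ it reads $k(k+1)/2\ge L$. Apply Theorems 3 and 4. ∎

Unequal capacities need a much larger factor. For $\alpha\ge2$, let $\kappa_\alpha$ be the unique positive solution of
$$\kappa=(1+1/\kappa)^{\alpha-1}.$$
Taking logarithms gives $\kappa_\alpha\ln\kappa_\alpha\sim\alpha$, so $\kappa_\alpha\sim\alpha/\ln\alpha$.

**Corollary 2.** *Consider hierarchies of depth $\alpha\ge2$ with $b_u\ge kc_u$ for all $u$, where $k\ge1$ is real. Every PSNE $Z$ for $b$, profile $Z^*$ for $c$, and node $v$ satisfy*
$$g_v(Z^*)\le\left[1+\left(\frac1k-\Big(\frac{k}{k+1}\Big)^{\alpha-1}\right)^{+}\right]g_v(Z).$$
*In particular, $\mathrm{PoA}\ge1/(2-2^{1-\alpha})$ for arbitrary capacities, and $H(Z)\le H(Z^*)$ whenever $k\ge\kappa_\alpha$. For each $1\le k<\kappa_\alpha$, the ratio of equilibrium cost to optimal cost is unbounded over such hierarchies.*

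*Proof.* Put $\omega=1+1/k$. Since $0<\omega^{j-m}\le1$,
$$(b_j-C_{j+1})^+\ge\omega^{j-m}(kc_j-C_{j+1})=k\big(\omega^{j-m}C_j-\omega^{j+1-m}C_{j+1}\big).$$
The sum of the right side over $j\ge l$ is $k\omega^{l-m}C_l\ge k\omega^{1-\alpha}C_l$. Also $\sum_{j\ge l}b_j\ge kC_l$. Hence (4) holds with $\theta=(1/k-\omega^{1-\alpha})^+$, which is zero exactly when $k\ge\kappa_\alpha$.

For $k<\kappa_\alpha$, first allow real capacities. Take $m=\alpha$, $C_j=\omega^{\alpha-j}$ for $1\le j\le\alpha$, and $b_j=kc_j$. Then $b_j=C_{j+1}$ for $j<\alpha$, and $b_\alpha=k$. At $l=1$ the covering condition reads $k\ge\omega^{\alpha-1}$, which is false.

Now multiply the $c_j$ by a large number, round them up, and set $b_j=\lceil kc_j\rceil$. The violation grows with the multiplier while the rounding error stays bounded. Theorem 4 therefore applies. ∎

## VI. Unequal-Sized Items

Now let items have arbitrary sizes, so that a best response is a knapsack problem with values $q_{ij}$. As in [1], a profile is a *$\beta$-approximate PSNE* if no deviation multiplies a node's gain by more than $\beta$. For hierarchies, Theorem 9 of [1] states the guarantee $1/(1+\beta\alpha)$. Its proof uses the step discussed in Section IV-A, but its conclusion is true and follows from the next result.

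**Theorem 5.** *Let $\beta>1$, and consider a hierarchy of depth $\alpha$ with arbitrary item sizes and capacities. Let $Z^*$ be optimal.*

*(a) Every $\beta$-approximate PSNE $Z$ satisfies $G(Z^*)\le(2+(\beta-1)\alpha)\,G(Z)$.*

*(b) The factor in (a) cannot be reduced below $1+(\beta-1)(\alpha-1)$, even with unit sizes and capacities.*

*(c) If every node in $Z$ obtains at least $1/\beta$ of the optimal value of its knapsack problem, then $G(Z^*)\le(1+\beta)\,G(Z)$.*

*Proof.* See Appendix E. ∎

Thus a loss linear in the depth is unavoidable for general approximate equilibria. Solving the knapsack problems within a factor of two in order of level, the method of Algorithm 2 in [1], achieves at least $1/3$ of the optimum at every depth.

## VII. Conclusion

Homogeneous requests and short overlapping paths do not by themselves make selfish caching efficient. In a single-server hierarchy with equal-sized items, however, every node receives more than half of its best possible gain. The covering condition states exactly which capacities are guaranteed to remove the remaining loss.

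One constant is left open. For arbitrary capacities and fixed depth $\alpha\ge2$, the worst PoA of a hierarchy lies between $1/(2-2^{1-\alpha})$ and $1/(1+\delta_\alpha)$. We have proved that the second value is exact only when capacities do not decrease away from the root.

## Appendix A: Proof of Lemma 1

We have $\sigma_s\le\tau_s$. If $\tau_s>0$ and the cache of $u_s$ is not full, adding an item improves its gain. If a cached item has $q_{is}<\tau_s$, exchanging it improves the gain. This proves the first assertion and (2).

Fix an item and drop its index. Summing (2) over $T$ gives $\sum_{s\in T}\sigma_s\le a$, which is (3) for $j=0$.

Let $j\ge1$, and let $l\ge j$ attain the minimum that defines $e_j$. If $T$ has no element in $[j,l]$, then the item is not cached at level $l$ and $\mathrm{pre}(l)=\mathrm{pre}(j)$. In that case
$$e_j=\frac{\tau_l}{t_l}\ge\lambda\Big(1-\frac{t_{\mathrm{pre}(j)}}{t_l}\Big)\ge\lambda\Big(1-\frac{t_{\mathrm{pre}(j)}}{t_j}\Big),$$
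and so
$$\lambda t_j-\sigma_j\le\lambda t_{\mathrm{pre}(j)}.\tag{5}$$
If $T$ has no element in $[j,m]$, then (5) is exactly (3).

Otherwise, let $s$ be the first element of $T$ in $[j,m]$. We claim that
$$\lambda t_j-\sigma_j\le\lambda t_s-\sigma_s.\tag{6}$$
If $l<s$, this follows from (5) and (2), since $\mathrm{pre}(j)=\mathrm{pre}(s)$. If $l\ge s$, then $e_j=e_s$, and $e_s\le\lambda$ by (2). Hence $(\lambda-e_j)t_j\le(\lambda-e_s)t_s$, which is (6).

Summing (2) over the elements of $T$ after $s$ gives $\lambda t_s\le a-\sum_{s'\in T,\,s'>s}\sigma_{s'}$. Together with (6), this proves (3). ∎

## Appendix B: Proof of Theorem 2

Write $\delta=\delta_\alpha$ and $\gamma=\delta/(\alpha-1)$.

**Lemma 2.** *For $x\in[0,1]$ and integers $0\le K\le\alpha-1$,*
$$x-x^{K+1}\le\delta x+K\gamma(1-x).$$

*Proof.* The case $x=0$ is clear. For $x>0$, put $w=x^{K/(\alpha-1)}$. Since $w-w^\alpha\le\delta$,
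$$1-x^K\le\frac\delta w=\delta\Big(\frac1x\Big)^{K/(\alpha-1)}\le\delta+K\gamma\Big(\frac1x-1\Big).$$
The last step is Bernoulli's inequality for an exponent in $[0,1]$. Multiply by $x$. ∎

Fix the chain of $v$, so that $m\le\alpha$. We shift part of the slot prices to the last level by setting
$$\pi_s=\sigma_s-\gamma\sigma_m\quad(1\le s<m),\qquad \pi_m=(1+\delta)\sigma_m.$$

**Lemma 3.** *For every item $i$ and every $0\le j\le m$,*
$$\lambda_it_j-\sigma_j+\sum_{s\in T_i}\pi_s\le(1+\delta)a_i.\tag{7}$$

*Proof.* Drop the item index and put $y=\lambda t_j-\sigma_j$. If $T=\emptyset$, then $a=0$ and (7) follows from (3). Otherwise define
$$r=\max T,\qquad x=1-e_r/\lambda,\qquad K=|T\setminus\{m\}|.$$
Then $K\le\alpha-1$, $x\in[0,1]$ by (2), and $\sigma_r=(1-x)a$.

We first show that
$$\sum_{s\in T}\sigma_s\le a\,(1-x^{|T|}).\tag{8}$$
For $s\in T$, put $x_s=1-e_s/\lambda$. Monotonicity of $e$ gives $x_s\ge x$, and (2) gives $t_{\mathrm{pre}(s)}\le x_st_s$. If $s$ is the $\nu$th element of $T$, then by induction on $\nu$ the sum of $\sigma$ over the first $\nu$ elements is at most
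$$\lambda x_st_s(1-x^{\nu-1})+\lambda(1-x_s)t_s=\lambda t_s(1-x_sx^{\nu-1})\le\lambda t_s(1-x^\nu).$$
Here $x^0=1$. Taking $s=r$ gives (8).

*Case 1: $m\in T$.* Now $|T|=K+1$ and $\sigma_m=(1-x)a$. By (3), $y\le xa$. By (8), the left side of (7) is at most
$$a\big[x+1-x^{K+1}+(\delta-K\gamma)(1-x)\big].$$
Lemma 2 bounds this by $(1+\delta)a$.

*Case 2: $m\notin T$.* Now $|T|=K$, and
$$\sum_{s\in T}\pi_s\le a(1-x^K)-K\gamma\sigma_m.\tag{9}$$
If $y\le0$, we are done. Suppose that $y>0$. There are two possibilities.

- If $j\le r$, then (3) gives $y\le xa$, and $(1-x)a=\sigma_r\le\sigma_m$.
- If $j>r$, then $e_j\ge(1-x)\lambda$. This gives $y\le x\lambda t_j$ and $(1-x)\lambda t_j\le\sigma_j\le\sigma_m$.

In both, $x>0$ and $(1-x)y\le x\sigma_m$. Lemma 2 and the bound $y\le a$ from (3) now give
$$y-K\gamma\sigma_m\le y\,\frac{x-K\gamma(1-x)}{x}\le y(\delta+x^K)\le a(\delta+x^K).$$
Combining this with (9) proves (7). ∎

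*The guarantee.* Let $j(i)$ be the last level of the chain at which $Z^*$ caches $i$, or $0$ if there is none. Then
$$g_v(Z^*)=\sum_i\lambda_it_{j(i)},\qquad \sum_i\sigma_{j(i)}\le\sum_{s=1}^mc_s\sigma_s.\tag{10}$$
By Lemma 1, $|Z_{u_s}|\sigma_s=c_s\sigma_s$. Since $|Z_{u_s}|\le c_s\le c_m$,
$$\sum_i\sum_{s\in T_i}\pi_s\ge\sum_{s=1}^mc_s\sigma_s+c_m\sigma_m\big(\delta-(m-1)\gamma\big)\ge\sum_{s=1}^mc_s\sigma_s.$$
Summing (7) over all items with $j=j(i)$ yields $g_v(Z^*)\le(1+\delta)g_v(Z)$.

*Tightness.* We use the geometric instance of [8]. Let $x=\alpha^{-1/(\alpha-1)}$. Take a broom of depth $\alpha$ with unit capacities and $t_j=x^{\alpha-j}$ for $j\ge1$. There is one item of rate $1$, and there are $\alpha-1$ items of rate $1-x$.

Since $t_j-t_{j-1}\ge(1-x)t_j$, it is a PSNE for every node to cache the first item. Each leaf then gains $1$. If instead the $\alpha-1$ inner caches hold the other items, one each, every leaf gains
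$$1+(1-x)\sum_{j=1}^{\alpha-1}x^{\alpha-j}=1+x-x^\alpha=1+\delta.$$
Let the number of leaves tend to infinity. ∎

## Appendix C: Proof of Theorem 3

Define $j(i)$ as in Appendix B, so that (10) holds. Summing (3) with $j=j(i)$ gives
$$g_v(Z^*)-g_v(Z)\le\sum_{s=1}^m\sigma_s\Big(c_s-\big|\{i\in Z_{u_s}:j(i)\le s\}\big|\Big).$$
At most $C_{s+1}$ items have $j(i)>s$. If $\sigma_s>0$, then $|Z_{u_s}|=b_s$ by Lemma 1, so the set in this display has at least $(b_s-C_{s+1})^+$ elements.

Summing (3) with $j=0$ gives $g_v(Z)\ge\sum_sb_s\sigma_s$. Put $D_s=c_s-\theta b_s-(b_s-C_{s+1})^+$. Then
$$g_v(Z^*)-(1+\theta)g_v(Z)\le\sum_{s=1}^m\sigma_sD_s=\sum_{l=1}^m(\sigma_l-\sigma_{l-1})\sum_{s=l}^mD_s\le0.$$
The last step uses the monotonicity of $\sigma$ and (4). For $\theta=0$ the conclusion is equivalent to $h_v(Z)\le h_v(Z^*)$, because $g_v+h_v$ does not depend on the profile. ∎

## Appendix D: Proof of Theorem 4

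Choose $l$ such that
$$\sum_{s=l}^m(b_s-C_{s+1})^+<C_l.\tag{11}$$
For $l\le s\le m$, define
$$f_s=\min\{b_s,C_{s+1}\},\qquad F_s=\max_{s\le j\le m}f_j,$$
and put $F_{l-1}=C_l$. The sequence $F_{l-1},\dots,F_m$ is nonincreasing and ends at $0$. It satisfies $F_s\le C_{s+1}$ throughout.

*The instance.* Fix $0<\varepsilon\le1/4$ and take a broom of depth $m$ with $N$ leaves. An edge into level $j$ costs $\varepsilon^{j-l}$ if $j\ge l$, and $\varepsilon/m$ if $j<l$.

For $l\le j\le m$, create $F_{j-1}-F_j$ items of *class* $j$, each with rate $\varepsilon^{l-j}$. There are $C_l$ items in total, and exactly $F_s$ of them have class greater than $s$. An item of class $j$ incurs rate-weighted cost exactly $1$ on an edge into level $j$.

*The planner's placement.* For each $j\ge l$, the number of items of class at least $j$ is $F_{j-1}\le C_j$. Fill levels $m,m-1,\dots,l$ with distinct items in decreasing order of class, using the same items at all leaves. Call this profile $Z^*$.

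Every item of class $j$ is then cached at a level at least $j$. It costs a leaf at most $\varepsilon+\varepsilon^2+\dots\le2\varepsilon$. Therefore
$$H(Z^*)\le2\varepsilon C_lN+B,\tag{12}$$
where $B$, the total cost of the inner nodes, does not depend on $N$.

*The equilibria.* Fix any PSNE $Z$ for $b$ and the chain of any leaf. At a level $s\ge l$, every item of class greater than $s$ has marginal value at least $1/\varepsilon\ge4$, from the edge into level $s$ alone.

We claim that every item of class $j$ has marginal value below $2$ at all levels $s\ge j$. The proof is by induction on $j$.

For $j=l$, the marginal value is at most $t_m\le\varepsilon+1/(1-\varepsilon)<2$.

Now let $j>l$ and suppose that class $j$ is nonempty. Then $F_{j-1}>F_j$, which forces $F_{j-1}=f_{j-1}\le b_{j-1}$. By the induction hypothesis, at level $j-1$ the $F_{j-1}$ items of class at least $j$ are strictly more valuable than all others. They fit in the cache, so they are all cached there. At every later level, an item of class $j$ thus has marginal value at most
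$$\varepsilon^{l-j}(t_m-t_{j-1})\le\frac1{1-\varepsilon}<2.$$
This proves the claim.

Consequently, the cache at each level $s\ge l$ holds $\min\{b_s,F_s\}\ge f_s$ items of class greater than $s$. It holds at most $b_s-f_s=(b_s-C_{s+1})^+$ items of class at most $s$. By (11), some item, say of class $j$, is cached at no level $s\ge j$ of this chain. That item costs the leaf at least $1$.

This holds for every leaf, so $H(Z)\ge N$. Choose $\varepsilon<1/(4RC_l)$ and then $N>2RB$. By (12), $R\cdot H(Z^*)<N\le H(Z)$. Since $G+H$ is constant and $R\ge1$, we also have $G(Z)<G(Z^*)$. ∎

## Appendix E: Proof of Theorem 5

Fix the chain of $v$ and write $g_j=g_{u_j}(Z)$. By (1), $0=g_0\le g_1\le\dots\le g_m$. Let $M_j$ be the largest value of $\sum_{i\in S}q_{ij}$ over sets $S$ that fit in the cache of $u_j$.

For every item and every level $j\ge1$, we have $\lambda_it_j\le a_i+q_{ij}$. Apply this at the last level where $Z^*$ caches each item. As in the analysis of locally greedy [7], we obtain
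$$g_v(Z^*)\le g_m+\sum_{j=1}^mM_j.\tag{13}$$

(a) The equilibrium condition gives $g_{j-1}+M_j\le\beta g_j$. Hence
$$\sum_jM_j\le g_m+(\beta-1)\sum_jg_j\le\big(1+(\beta-1)\alpha\big)g_m.$$
Substitute this into (13) and sum over $v$.

(b) Take a broom of depth $\alpha$ with unit capacities and $t_1=\dots=t_\alpha=1$. There is one item of rate $1$, and there are $\alpha-1$ items of rate $\beta-1$. If every node caches the first item, each non-root node gains $1$ and can gain at most $\beta$ by deviating. Storing distinct items at the $\alpha$ levels gives every leaf gain $1+(\beta-1)(\alpha-1)$. Let the number of leaves tend to infinity.

(c) Here $M_j\le\beta(g_j-g_{j-1})$, so $\sum_jM_j\le\beta g_m$. Substitute this into (13) and sum over $v$. ∎
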